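# A Tight Bound on the Saving over Full Loads in Crude Oil Transportation Planning with Random Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chu, Chu, Zhou, Chen, and Shen plan tanker shipments by dynamic programming over a complete demand forecast. We determine how much any planning method can save over the rule that ships only full tankers and uses no forecast, and how long a forecast it needs to do so. We assume that the demands are independent, that their remainders modulo the tanker capacity have a density bounded below, and that the inventory limits are constant and at least one tanker load apart. As the fixed cost $K$ of a tanker grows, the other data being fixed, two regimes appear. 1) If the limits do not constrain the full-load rule, the optimal long-run expected saving per period is of order $1/K$. A forecast of order $K^2$ periods is necessary and sufficient to obtain a constant fraction of it. 2) If a limit does constrain the rule, the saving is of order $(\ln K)^{3/2}/K$. A forecast of $K^{1+\delta}$ periods, for any fixed $\delta>0$, obtains a constant fraction of it, and one of $K^{1+o(1)}$ periods does not. Both results follow from one bound that holds for every forecast length. An explicit policy attains it up to a constant factor once the forecast exceeds a stated threshold.

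**Note to Practitioners**—Sending a tanker partly empty wastes freight, but it shifts all later inventory levels, which may reduce holding and backlogging costs. This paper measures what that option is worth. When tankers are expensive, demands fluctuate independently, and storage plus permitted backlog can absorb a full load, the option is worth little and requires a long forecast. The results give orders of magnitude, not numerical constants.

**Index Terms**—Average-case analysis, crude oil transportation, forecast length, lot-sizing, lower bound, up-right matching.

## I. INTRODUCTION

A tanker is chartered at a fixed price, whatever its load. A planner therefore has reason to fill every tanker, although full loads seldom match demand and so create inventory or backlog. Chu *et al.* [5] model this tradeoff with stationary costs, inventory limits, and an unlimited fleet of tankers of capacity $C$. They replace each demand by its remainder modulo $C$, called the *actuated demand*, and propose an $O(T^3)$ dynamic program for $T$ periods. In their case study, it costs 25.7% less than immediate delivery of every demand.

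Four fifths of that saving is already obtained by a rule that ships full tankers, apart from one closing delivery, and never looks ahead (Section V). This raises two questions about how far such results can go. How much can any method save beyond the full-load rule? How many future demands must it know? We answer both, up to constant factors, for random actuated demands and constant inventory limits at least $C$ apart.

For deterministic lot sizing with batch costs, Li *et al.* [12] and Van Vyve [16] give $O(T^3\log T)$ and $O(T^3)$ algorithms. These works compute an optimal plan but do not estimate its advantage over simple rules.

For random demands without a forecast, Veinott [17] studies the full-load rule when orders must be whole batches. Iwaniec [7] allows partial loads and gives conditions, met when the fixed cost is large, under which the rule is still optimal. Alp *et al.* [1] partially characterize optimal policies in general. Axsäter [2] analyzes a one-period look-ahead for uncapacitated lot sizing with random demands. To the best of our knowledge, the order of the saving that a forecast permits under batch costs has not been determined.

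Our analysis connects the problem with the up-right matching problem of Karp *et al.* [8]. Its answer, of order $\sqrt N\ln^{3/4}N$, is due to Shor [15], Leighton and Shor [11], and Rhee and Talagrand [14]. We use their upper bound and adapt Shor's construction. Otto *et al.* [13] study a related penalized problem for curves in a Brownian potential. The further steps needed here concern the limited forecast and the backlogging cost. The former removes the large scales of the matching problem, the latter can remove the small ones, and the saving is governed by the number of scales left.

Section II describes the problem. Section III formulates it and states the main theorem, which is proved in Section IV. Section V revisits the case study of [5], and Section VI concludes.

## II. PROBLEM DESCRIPTION

As in [5], the client ports can be treated separately, so we consider one of them. Each tanker used incurs a fixed cost. Transportation, holding, and backlogging costs are otherwise linear, and all costs are stationary. We make two assumptions.

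*Assumption 1:* The inventory limits $S_{-1}\le 0\le S_1$ are finite and constant, and $S_1-S_{-1}\ge C$.

*Assumption 2:* The demands $D_1,D_2,\ldots\ge0$ are independent. There is an $\varepsilon\in(0,1]$ such that each actuated demand $d_t=D_t \bmod C$ satisfies $\mathbb P(d_t\in A)\ge\varepsilon|A|/C$ for every Borel set $A\subseteq[0,C)$.

Assumption 1 makes it possible to operate with full tankers only. Assumption 2 holds, for instance, for identically distributed demands whose density is bounded below on some interval of length $C$, such as gamma, lognormal, or truncated normal demands.

A *policy with forecast length* $L\in\{1,2,\ldots,\infty\}$ chooses the shipment of period $t$ knowing $D_1,\ldots,D_{t+L-1}$ exactly. It may know the distributions and the horizon, use random numbers, and take unlimited computation time. For $L=\infty$, the best policy is the optimal plan for the realized demands.

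## III. MATHEMATICAL FORMULATION

We use the following notation.

| Symbol | Meaning |
|---|---|
| $T$, $C$ | number of periods and tanker capacity |
| $K$, $p$ | fixed cost per tanker and unit transportation cost, $p\ge0$ |
| $h$, $g$ | unit holding and backlogging costs per period, both positive |
| $z_t$, $I_t$ | quantity shipped and ending inventory level in period $t$ |
| $H(I)$ | $\max(hI,-gI)$ |
| $\lg x$ | $\ln(e+x)$, so that $\lg x\ge1$ and $\lg (xy)\le\lg x+\lg y$ for $x,y\ge0$ |

The problem is

$$\text{Minimize }\sum_{t=1}^T\big[K\lceil z_t/C\rceil+pz_t+H(I_t)\big]\tag{1}$$

subject to

$$I_t=I_{t-1}+z_t-D_t,\qquad S_{-1}\le I_t\le S_1,\qquad z_t\ge0,\qquad I_0=0.\tag{2}$$

The model of [5] also requires $I_T=0$. This changes the optimal cost by an amount bounded independently of $T$: cap the cumulative shipments at the total demand, and clear any backlog in period $T$. It therefore does not affect the optimal cost per period in the long run.

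*Definition 1:* Let $b$ be the median of $C-S_1$, $hC/(g+h)$, and $-S_{-1}$. Let $W=[-b,C-b)$ if $gb\le h(C-b)$, and $W=(-b,C-b]$ otherwise. The *full-load rule* ships in each period the unique multiple of $C$ that puts $I_t$ in $W$. The limits are *slack* if $b=hC/(g+h)$, and *binding* otherwise.

Since $0\in W\subseteq[S_{-1},S_1]$, the rule is feasible. The limits are always binding when backlogging is forbidden. We set

$$\gamma=\max\{gb,\,h(C-b)\},\qquad \kappa=\frac K\gamma,\qquad \theta=\begin{cases}\min(g,h)/(g+h)&\text{for slack limits}\\ 0&\text{for binding limits.}\end{cases}$$

*Definition 2:* The *saving* with forecast length $L$ is

$$\sigma_L=\limsup_{T\to\infty}\frac1T\sup_\pi\ \mathbb E\big[\text{cost of the full-load rule}-\text{cost of }\pi\big],$$

where $\pi$ ranges over the feasible policies with forecast length $L$.

Let

$$L_0=\max(\kappa,\theta\kappa^2),\qquad \Phi_L(\kappa)=\frac1\kappa\,\lg^{3/2}\!\left(\frac{\min(L,\kappa^2)}{\max(\kappa,\theta\kappa^2)}\right),\qquad x_L(\kappa)=\frac{\theta\kappa^2}{L+\kappa}.$$

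***Theorem 1:*** Suppose that Assumptions 1 and 2 hold and $\kappa\ge1$.

1) For every $L$,
$$\sigma_L\le c_1\,\gamma\,\Phi_L(\kappa)\,\exp\!\big(-c_2\,x_L(\kappa)^{1/5}\big).$$

2) If $L\ge c_3L_0$, then
$$\sigma_L\ge c_4\,\gamma\,\Phi_L(\kappa).$$

The positive constants $c_1,c_2$ depend only on $\varepsilon$. So do $c_3,c_4$ for slack limits. For binding limits, $c_3,c_4$ depend only on $\varepsilon$, $g/h$, and $b/C$.

Part 1) is a lower bound on the expected cost of every policy. That bound remains valid if tighter, time-varying limits are imposed on the policy.

For slack limits, the theorem is uniform in the cost parameters. With $\gamma=ghC/(g+h)\le K$, it gives

$$\sigma_\infty=\Theta\!\left(\frac{\gamma^2}{K}\,\lg^{3/2}\min\Big\{\frac K\gamma,\ \frac gh+\frac hg\Big\}\right).$$

The threshold $\theta\kappa^2$ then lies between $K^2/(ghC^2)$ and twice this number. Letting only $K$ vary gives the following.

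*Corollary 1:* Under Assumptions 1 and 2, let $K\to\infty$ with the other costs, the capacity, the limits, and the demand distributions fixed.

1) For slack limits, $\sigma_\infty=\Theta(1/K)$. The ratio $\sigma_L/\sigma_\infty$ stays bounded away from 0 if $L$ is a large enough multiple of $K^2$. It tends to 0 if $L=o(K^2)$.

2) For binding limits, $\sigma_\infty=\Theta((\ln K)^{3/2}/K)$. The ratio stays bounded away from 0 if $L\ge K^{1+\delta}$ for a fixed $\delta>0$. It tends to 0 if $L\le K^{1+o(1)}$.

In all proofs, we choose units such that $C=\gamma=1$, and hence $K=\kappa$. The letters $c,c'$ denote positive absolute constants that may change from line to line. A term $O(1)$ is bounded independently of the horizon and the policy.

Let $\langle x\rangle$ be the point of $W$ congruent to $x$ modulo 1, and let $\varphi(x)=H(\langle x\rangle)$. This function has period 1, takes values in $[0,1]$, and has total variation 2 over a period. Write $\bar\varphi$ for its mean. The *phase* of period $t$ and the cumulative *idle capacity* of a plan are

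$$a_t=-(D_1+\cdots+D_t)\bmod 1,\qquad w_t=\sum_{s\le t}\big(\lceil z_s\rceil-z_s\big).$$

The next property charges the fixed cost to idle capacity and reduces inventory modulo $C$. Both devices come from the stochastic inventory literature; see [1] and [17].

*Property 1:* The amount by which a feasible plan is cheaper than the full-load rule is at most

$$\sum_{t=1}^T\big[\varphi(a_t)-\varphi(a_t-w_t)\big]-\kappa w_T+O(1).\tag{3}$$

*Proof:* We first show that $H(I)\ge\varphi(I)$ for every feasible level $I$. This is an equality on $W$. If $I$ lies above $W$, then either $W$ is open on the right or $b>1-S_1$. In both cases, Definition 1 gives $gb\le h(1-b)$. Hence $H(I)\ge h(1-b)=1\ge\varphi(I)$. Levels below $W$ are treated symmetrically.

Now $I_t\equiv a_t-w_t \pmod 1$, and the cost (1) equals

$$(\kappa+p)\Big(\sum_t D_t+I_T\Big)+\kappa w_T+\sum_t H(I_t).$$

For the full-load rule, $w_t=0$ and $H(I_t)=\varphi(a_t)$. Subtracting gives (3). $\square$

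*Property 2:* Let $\psi(s)=\int_0^1[\varphi(x)-\varphi(x-s)]^2dx$. Then $\psi(s)\le2s$ for $s\ge0$, and there is an $\alpha>0$ such that $\psi(s)\ge\alpha^2s$ for $\theta\le s\le1/2$. For binding limits, $\alpha$ depends only on $g/h$ and $b$. For slack limits, one can take $\alpha^2=1/6$; moreover, $\varphi$ is continuous, $|\varphi'|\le1/\theta$, and $\int_0^1\varphi'^2\le2/\theta$.

*Proof:* See Appendix I.

## IV. BOUNDS ON THE SAVING

We first study (3) when the phases are independent and uniform. We then return to the actual demands and prove the two parts of Theorem 1.

### A. Definitions and Known Results

Let $U_1,U_2,\ldots$ be independent and uniform modulo 1.

*Definition 3:* A *path* is a sequence $0\le v_1\le\cdots\le v_n$. Its *gain* is

$$Z(v)=\sum_{t=1}^n[\varphi(U_t)-\varphi(U_t-v_t)].$$

We put

$$M(n,u)=\sup_{v_n\le u}Z(v),\qquad F(n,u)=\mathbb E M(n,u),\qquad G(n)=\mathbb E\sup_v\,[Z(v)-\kappa v_n/2].$$

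The function $\varphi$ is either right-continuous or left-continuous, so these suprema can be taken over countable sets of paths. Prefixing zeros to a path shows that $F$ is nondecreasing in $n$. Splitting $v_t$ into $\min(v_t,u)$ and $(v_t-u)^+$ gives

$$F(n,u+u')\le F(n,u)+F(n,u').\tag{4}$$

For slack limits, we also have

$$Z(v)=\int_0^{v_n}\sum_{t:\,v_t>y}\varphi'(U_t-y)\,dy.\tag{5}$$

*Definition 4:* A *staircase* of order $q$ is an integer sequence $0\le\lambda_1\le\cdots\le\lambda_q\le q$. If $q$ divides $n$, it defines the *grid path* $v_t=\lambda_{\lceil tq/n\rceil}u/q$. Let $F_q(n,u)$ be the expected maximal gain of a grid path.

We use three published results, together with standard inequalities found in [3].

*Up-right matching* [6], [11], [14]. Draw $N$ plus points and $N$ minus points independently and uniformly in the unit square. Match as many plus points as possible to distinct minus points above and to their right. The expected number of unmatched points is at most $c\sqrt N\lg^{3/4}N$.

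We need the following consequence. Draw a random number $N$ of uniform points, with $\mathbb EN=\nu$, and give them independent random signs. Let $R$ be the largest sum of signs over a region that is closed under moving down and to the right. Then

$$\mathbb ER\le c\sqrt\nu\,\lg^{3/4}\nu.\tag{6}$$

To see this, reflect the square and discard the surplus points of the majority sign, on average at most $\sqrt N$ of them. Each matched plus point of a region has its partner in that region. This proves (6) for fixed $N$. The Cauchy–Schwarz inequality and the concavity of $\lg^{3/2}$ extend it to random $N$.

*Sudakov–Fernique inequality* [3]. If two centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max_i X_i\le\mathbb E\max_i Y_i$.

*Klein–Rio inequality* [9, Th. 1.1]. Let $M$ be the supremum of countably many sums $\sum_tf_t(U_t)$, where each $f_t(U_t)$ is centered and lies in $[-1,1]$, and each sum has variance at most $V$. For $y>0$,

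$$\mathbb P(M\ge\mathbb EM+y)\le\exp\Big(-\frac{y^2}{2V+4\,\mathbb EM+3y}\Big).\tag{7}$$

The next property is a Gaussian form of the matching theorem and is not claimed as new. We prove it in the form needed here.

*Property 3:* Let $\xi_{ij}$, $1\le i,j\le q$, be independent standard normal variables, and let $\Gamma_q=\mathbb E\max_\lambda\sum_i\sum_{j\le\lambda_i}\xi_{ij}$, where $\lambda$ ranges over the staircases of order $q$. Then

$$c'q\lg^{3/4}q\le\Gamma_q\le cq\lg^{3/4}q.$$

*Proof:* See Appendix II.

### B. Maximal Gains $F_q(n,u)$, $F(n,u)$, and $G(n)$

*Property 4:* If $q$ divides $n$ and $0<u\le1$, then

$$F_q(n,u)\le c\sqrt{nu}\,\lg^{3/4}q+c\,(nu)^{1/3}q^{2/3}.$$

If also $q\theta\le u\le1/2$, then

$$F_q(n,u)\ge c'\alpha\sqrt{nu}\,\lg^{3/4}q-c\,(nu)^{1/3}q^{2/3}.$$

*Proof:* We apply Lindeberg's replacement method to a smoothed maximum, as in [4]. Let $X_t$ be the vector, indexed by the at most $4^q$ staircases, with entries $\varphi(U_t)-\varphi(U_t-v_t)$. These vectors are independent and centered. The norm $\|X_t\|_\infty$ is at most 1, and at most the variation of $\varphi$ on $[U_t-u,U_t]$. Hence $\mathbb E\|X_t\|_\infty^3\le2u$.

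Let $Y_t$ be independent centered Gaussian vectors with the same covariances. Since $\psi(s)\le2s$, a Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\|Y_t\|_\infty\le c\sqrt u$. Gaussian concentration then gives $\mathbb E\|Y_t\|_\infty^3\le cu^{3/2}\le cu$.

For $\beta>0$, the function $f(x)=\beta^{-1}\ln\sum_\lambda e^{\beta x_\lambda}$ is within $q\ln4/\beta$ of $\max_\lambda x_\lambda$. Its third derivative in a direction $y$ is at most $8\beta^2\|y\|_\infty^3$ in absolute value. Replace $X_t$ by $Y_t$, one index at a time. The first- and second-order Taylor terms have equal expectations, so

$$\Big|F_q(n,u)-\mathbb E\max_\lambda\sum_tY_t(\lambda)\Big|\le c\,(q/\beta+\beta^2nu).$$

For $\beta=(q/(nu))^{1/3}$, the right-hand side is $c(nu)^{1/3}q^{2/3}$.

The increment of $\sum_tY_t$ between $\lambda$ and $\lambda'$ has variance $(n/q)\sum_i\psi(|\lambda_i-\lambda_i'|u/q)$. By Property 2, this is at most $2(nu/q^2)\sum_i|\lambda_i-\lambda'_i|$. If $q\theta\le u\le1/2$, it is at least the same expression with $\alpha^2$ in place of 2. The corresponding increment in Property 3 has variance $\sum_i|\lambda_i-\lambda_i'|$. The Sudakov–Fernique inequality and Property 3 complete the proof. $\square$

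For slack limits, $\varphi$ has no jump, and paths gain little from details finer than $\theta$. This is the source of the two regimes.

*Property 5:* For $0<u\le1$, with the convention $u/0=\infty$,

$$F(n,u)\le c\sqrt{nu}\;\lg^{3/4}\min(nu,\,u/\theta).$$

*Proof:* See Appendix III.

*Property 6:* Suppose that $n\ge\kappa$, $u>0$, and $F(n,u)\le\kappa u/8$. With $\mu=39n/\kappa$,

$$G(n)\le\mathbb E\sup_{v_n\le u}[Z(v)-\kappa v_n/2]+\mu\sum_{j\ge1}\exp\Big(-\frac{2^j\kappa u}{8\mu}\Big).\tag{8}$$

*Proof:* Let $u_j=2^ju$. The paths with $u_{j-1}<v_n\le u_j$ add at most $(M(n,u_j)-\kappa u_j/4)^+$ to the supremum. By (4), $F(n,u_j)\le\kappa u_j/8$.

Apply (7) with $V=2nu_j$. For $y\ge\kappa u_j/8$, the denominator in (7) is at most $(32n/\kappa+7)y\le\mu y$. Therefore

$$\mathbb E\big(M(n,u_j)-\kappa u_j/4\big)^+\le\int_{\kappa u_j/8}^\infty e^{-y/\mu}\,dy.$$

Summing over $j\ge1$ gives (8). $\square$

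### C. A Bound for Every Policy

In the following property, $\varphi$ and $\theta$ are fixed and $\kappa$ is any positive number.

*Property 7:* Let $0\le w_1\le\cdots\le w_N$ be bounded random variables such that each $w_t$ is independent of $(U_s)_{s\ge t+L}$. There is no independence condition if $L=\infty$. Then

$$\mathbb E\Big[\sum_{t=1}^N\big(\bar\varphi-\varphi(U_t-w_t)\big)-\kappa w_N\Big]\le cN\,\Phi_L(\kappa)\,e^{-c'x_L(\kappa)}+O(1).\tag{9}$$

*Proof:* Call $\rho$ a *rate* if the left-hand side is always at most $\rho N+O(1)$. Clearly, 1 is a rate. We derive two others, setting $w_t=0$ for $t\le0$. An incomplete final block contributes $O(1)$ in both arguments.

First, $G(L)/L$ is a rate when $L$ is finite. In the block $jL<t\le(j+1)L$, the variables $U_t-w_{(j-1)L}$ are independent and uniform, and $v_t=w_t-w_{(j-1)L}$ is a path. The expected sum over this block is thus at most

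$$G(L)+\frac\kappa2\,\mathbb E\big(w_{(j+1)L}-w_{(j-1)L}\big).$$

Over all blocks, the differences in parentheses add up to at most $2w_N$.

Second, $(G(n)+\kappa)/n$ is a rate for every $n$. In the block $jn<t\le(j+1)n$, use the variables $U_t$ and the path $v_t=w_t-\lfloor w_{jn}\rfloor$. Its last value is at most $w_{(j+1)n}-w_{jn}+1$.

Write $\Phi=\Phi_L(\kappa)$ and $x=x_L(\kappa)$. If $\kappa<1$, then $\Phi\ge1$ and $x\le1$, so the rate 1 suffices. Assume that $\kappa\ge1$. We may also assume that $L\ge\kappa$, since increasing $L$ to $\lceil\kappa\rceil$ weakens the hypothesis and changes $\Phi$ and $x$ by bounded factors.

*Step 1: $c\Phi$ is a rate.* Let $m=\min(L,\kappa^2)$ and $\Lambda=\lg^{3/4}(m/L_0)$, so that $\Phi=\Lambda^2/\kappa$. Let $B\ge39$ be an absolute constant chosen below. If $B\Lambda^2\ge\kappa/2$, the rate 1 is at most $2B\Phi$. Otherwise, put

$$n=\min\Big(L,\Big\lfloor\frac{\kappa^2}{B\Lambda^2}\Big\rfloor\Big),\qquad u=\frac{B\Lambda^2n}{\kappa^2}.$$

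Then $\kappa\le n\le m$ and $u\le1$. We have $nu\le B\Lambda^2(m/\kappa)^2$ and $u/\theta\le B\Lambda^2m/(\theta\kappa^2)$. Use the first inequality if $L_0=\kappa$, and the second otherwise. This gives

$$\lg\min(nu,u/\theta)\le\lg(B\Lambda^2)+2\lg(m/L_0)\le c\Lambda^{4/3}\lg B.$$

By Property 5,

$$F(n,u)\le c\sqrt{nu}\,\Lambda\lg B=c\,\kappa u\,\frac{\lg B}{\sqrt B}.$$

Choose $B$ so that this is at most $\kappa u/8$. Since $\kappa u=Bn\Phi\ge\mu$, Property 6 gives $G(n)\le cn\Phi$.

If $n=L$, we use the rate $G(L)/L$. Otherwise, $n\ge\kappa^2/(2B\Lambda^2)$, so $\kappa/n\le2B\Phi$ and we use the rate $(G(n)+\kappa)/n$.

*Step 2: the exponential factor.* If $x\le512$, Step 1 proves (9). Otherwise, the limits are slack and $L\le\theta\kappa^2/512$. Take $n=L$ and $u=\theta$, and let

$$Y(y)=\max_{0\le\tau\le n}\ \sum_{\tau<t\le n}\varphi'(U_t-y).$$

Doob's inequality gives $\mathbb EY(y)\le2\sqrt{2n/\theta}\le\kappa/8$. By (5), $F(n,\theta)\le\kappa\theta/8$, so Property 6 applies. For $s\ge\kappa/2$, the maximal form of Bernstein's inequality gives

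$$\mathbb P(Y(y)\ge s)\le\exp\Big(-\frac{s^2}{4n/\theta+2s/(3\theta)}\Big)\le\exp\Big(-\frac{\theta\kappa s}{9n}\Big).$$

By (5) again, the first term of (8) is at most

$$\int_0^\theta\mathbb E\big(Y(y)-\kappa/2\big)^+dy\le\frac{9n}{\kappa}\,e^{-x/18}.$$

The second term is at most $\mu\sum_{j\ge1}e^{-2^jx/312}\le c\mu e^{-x/156}$. Thus $G(L)/L\le(c/\kappa)e^{-x/156}$, which proves (9). $\square$

To pass to the actual demands, we split off the uniform component provided by Assumption 2. The measure $\varepsilon\,dx$ on $[0,1)$ has a density $\rho_t\le1$ with respect to the law of $d_t$.

*Definition 5:* Using independent random numbers, declare period $t$ *fresh* with probability $\rho_t(d_t)$. A period $t$ has *age* $k$ if $t-k$ is the last fresh period up to $t$. Let $\mathcal G$ be the information consisting of the set of fresh periods and the demands of all other periods.

Periods are fresh independently, each with probability $\varepsilon$. Given $\mathcal G$, the demands of the fresh periods are independent and have uniform remainders.

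*Proof of Theorem 1, part 1):* It suffices to consider deterministic policies. Condition on $\mathcal G$, and let $t_1<\cdots<t_N$ be the periods of age $k$ up to $T$, with $t_0=0$.

Each interval $(t_{i-1},t_i]$ contains a fresh period. Hence $a_{t_i}$ is uniform given $D_1,\ldots,D_{t_{i-1}}$. Since $t_{i+L-1}\ge t_i+L-1$, the variables $U_i=a_{t_i}$ and $w_{t_i}$ satisfy the hypothesis of Property 7.

Apply that property with the fixed cost $\omega_k\kappa$, where $\omega_k=1/(2(k+1)^2)$. Note that $\sum_k\omega_k<1$ and $\mathbb EN\le\varepsilon(1-\varepsilon)^kT$. Add the resulting inequalities for $k<k_0$. The remaining periods number at most $(1-\varepsilon)^{k_0}T+k_0$ on average, and each adds at most 1 to (3). Letting $T$ and then $k_0$ tend to infinity, we obtain

$$\sigma_L\le c\sum_{k\ge0}(1-\varepsilon)^k\,\Phi_L(\omega_k\kappa)\,e^{-c'x_L(\omega_k\kappa)}.$$

Let $x=x_L(\kappa)$. For $0<\omega\le1$, we have $x_L(\omega\kappa)\ge\omega^2x$. We also have $\Phi_L(\omega\kappa)\le\omega^{-4}\Phi_L(\kappa)$, because $\lg(y/\omega^2)\le\omega^{-2}\lg y$. Distinguishing whether $k+1\ge x^{1/5}$, we get

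$$\varepsilon(k+1)/2+c'\omega_k^2x\ge c_2x^{1/5},\qquad c_2=\min(\varepsilon/2,\,c'/4).$$

Consequently,

$$\sigma_L\le c\,\Phi_L(\kappa)\,e^{-c_2x^{1/5}}\sum_{k\ge0}\omega_k^{-4}e^{-\varepsilon(k+1)/2}.$$

The last sum is finite and depends only on $\varepsilon$. $\square$

### D. A Policy That Attains the Bound

Fix integers $q$ and $n$, with $q$ dividing $n$, and a number $u\in(0,1/2]$. Divide the horizon into blocks of $2\lceil4n/\varepsilon^2\rceil\le10n/\varepsilon^2$ periods. The policy maintains a *planned idle capacity* $w_t^*$, with $w_0^*=0$. At the start of each complete block, it reads the demands of that block and proceeds as follows.

1) Draw the fresh periods as in Definition 5. *Mark* each odd period $t$ such that $t$ and $t+1$ are both fresh.

2) If the block has fewer than $n$ marked periods, leave $w^*$ unchanged. Otherwise, *select* its first $n$ marked periods $t_1<\cdots<t_n$.

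3) Let $\bar w$ be the value of $w^*$ before the block. Find a grid path $v$ of maximal gain for $U_i=a_{t_i}-\bar w$. Raise $w^*$ to $\bar w+v_i$ in period $t_i$, and leave it unchanged in the other periods.

In an incomplete final block, $w^*$ is unchanged. In every period, the policy aims at the level $I_t^*=\langle a_t-w_t^*\rangle$ and ships

$$z_t=(I_t^*-I_{t-1}+D_t)^+.$$

*Property 8:* Let $A=F_q(n,u)/2-\kappa u-6q/\varepsilon$. If $A\ge0$ and $L\ge10n/\varepsilon^2$, then $\sigma_L\ge\varepsilon^2A/(10n)$.

*Proof:* We have $I_t=\max(I_t^*,I_{t-1}-D_t)$. By induction, $I_t\in W$, so the policy is feasible.

The number $I_t^*-I_{t-1}^*+D_t+w_t^*-w_{t-1}^*$ is an integer greater than $-1$. It is at least $z_t$, because $I_{t-1}\ge I_{t-1}^*$. Hence the policy uses at most $\sum_tD_t+w_T^*+1$ tankers. Up to $O(1)$, its transportation cost exceeds that of the full-load rule by at most $\kappa u$ per block.

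The inventory cost of period $t$ is $\varphi(a_t-w_t^*)$ if $I_t=I_t^*$, and at most 1 otherwise. Consider a maximal stretch of periods with $I_t>I_t^*$, beginning in period $s$. Then $I_s=I_{s-1}^*-D_s$ belongs to $W$ and differs from $I_s^*$, so $w_s^*\ne w_{s-1}^*$. Thus $s$ is the $i$th marked period of its block, for one of the $q$ indices $i$ at which a grid path can rise.

Nothing is shipped during the stretch, so its total demand is less than 1. The event that $s$ is the $i$th marked period depends only on periods up to $s+1$. Each later demand is at least $1/2$ with probability at least $\varepsilon/2$, and two such demands end the stretch. Each index $i$ therefore accounts for at most $2+4/\varepsilon\le6/\varepsilon$ periods on average. The stretches add at most $6q/\varepsilon$ per block to the expected cost.

It remains to evaluate $\mathbb E\sum_t[\varphi(a_t)-\varphi(a_t-w_t^*)]$. The periods before the first fresh one contribute $O(1)$. Given $\mathcal G$, the phases of the fresh periods are independent and uniform. Every other phase is a known rotation of the phase of the last fresh period.

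A selected period is followed by a fresh one, and $w^*$ depends only on $\mathcal G$ and the selected phases. Given $\mathcal G$, an unselected phase is therefore uniform and independent of $w^*$, and contributes 0 on average. For the same reason, the $U_i$ of step 3) are independent and uniform. The selected periods of a block thus contribute $F_q(n,u)$.

Finally, the number of marked periods in a block is binomial with mean at least $4n$. By Chebyshev's inequality, it is at least $n$ with probability at least $1/2$. The expected saving is hence at least $A$ per complete block, up to $O(1)$. $\square$

*Proof of Theorem 1, part 2):* Let $B\ge4$ be chosen below, depending only on $\alpha$ and $\varepsilon$. Put $c_3=20B/\varepsilon^2$ and $\delta=\max(\theta,1/(2\kappa))$. Then $\delta\le1/2$ and $\kappa^2\delta\le L_0$. Let $q$ be the largest integer such that

$$q^2\delta\le\min\Big(\frac12,\ \frac{L}{c_3\kappa^2}\Big).$$

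Since $L\ge c_3L_0$, we have $q\ge1$. Put $u=q^2\delta$, so that $q\theta\le u\le1/2$ and $\kappa u\ge q^2/2$.

The number $n_0=B\kappa^2u/\lg^{3/2}q$ is at least $q$. Choose a multiple $n$ of $q$ in $[n_0,2n_0]$. Then $10n/\varepsilon^2\le c_3\kappa^2u\le L$.

Let $X=\sqrt{nu}\,\lg^{3/4}q$. We have $X\ge\sqrt B\,\kappa u\ge\sqrt B\,q^2/2$, and hence $(nu)^{1/3}q^{2/3}\le(4/B)^{1/6}X$. For large enough $B$, Property 4 gives

$$F_q(n,u)\ge c'\alpha X/2\ge28\,\kappa u/\varepsilon.$$

As $q\le2\kappa u$, it follows that $A\ge\kappa u$. By Property 8,

$$\sigma_L\ge\frac{\varepsilon^2\kappa u}{20n_0}=\frac{\lg^{3/2}q}{c_3\kappa}.$$

The maximality of $q$ implies $\min(L,\kappa^2)/L_0\le4c_3q^2$. Therefore $\kappa\Phi_L(\kappa)\le(\lg(4c_3)+2)^{3/2}\lg^{3/2}q$, which completes the proof. $\square$

## V. A CASE STUDY

The case study of [5] has $C=30$, $K=350$, $p=4$, $h=2$, $g=10$, $S_1=22$, and $S_{-1}=-15$. Quantities are in ten thousand tons and costs in ten thousand dollars.

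Assumption 1 holds. Definition 1 gives $b=8$ and $W=(-8,22]$, so $\gamma=80$ and $\kappa=4.375$. The storage limit is binding, and it would become slack at $S_1=25$.

Table I applies the full-load rule to the actuated demands of [5], with a closing delivery to ensure $I_{12}=0$.

TABLE I. THE FULL-LOAD RULE ON THE DATA OF [5]

| Month | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $d_t$ | 13 | 11 | 26 | 25 | 24 | 28 | 10 | 15 | 7 | 27 | 22 | 9 |
| Shipment | 30 | 0 | 30 | 30 | 30 | 0 | 30 | 0 | 30 | 0 | 30 | 7 |
| $I_t$ | 17 | 6 | 10 | 15 | 21 | −7 | 13 | −2 | 21 | −6 | 2 | 0 |

This plan uses eight tankers and costs $2800+868+360=4028$. The costs reported in [5] are 5068 for immediate deliveries and 3764 for the optimized plan. The rule thus obtains 1040 of the 1304 units saved.

A twelve-month instance cannot test a long-run theorem, but a similar decomposition holds in the long run. If the actuated demands are uniform, immediate deliveries leave half a tanker idle per period on average. Under Assumptions 1 and 2, the optimal expected saving per period over immediate deliveries is then

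$$\frac K2-\frac{gb^2+h(C-b)^2}{2C}+\sigma_\infty.$$

The full-load rule obtains the first two terms. Forecasting and optimization contribute only the last, which tends to 0 as $K$ grows.

## VI. CONCLUSION

We have determined, up to constant factors, the largest long-run saving over full loads in the tanker model of [5]. The result holds under Assumptions 1 and 2 when $K\ge\gamma$. For large $K$, the saving is of order $1/K$ or $(\ln K)^{3/2}/K$, according to whether the inventory limits are slack or binding. A constant fraction of it requires a forecast of order $K^2$ periods in the first case and $K^{1+\Omega(1)}$ periods in the second, whatever algorithm is used.

Several questions remain open. We have no matching policy for forecasts shorter than $c_3L_0$, and we do not claim that the exponent $1/5$ is best possible. Limits less than one tanker load apart force partial loads and call for a different benchmark. Correlated demands and inexact forecasts also deserve study.

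## APPENDIX I
## PROOF OF PROPERTY 2

Since $0\le\varphi\le1$ and its variation over a period is 2,

$$\psi(s)\le\int_0^1|\varphi(x)-\varphi(x-s)|\,dx\le2s.$$

For binding limits, $\varphi$ is determined by $g/h$ and $b$. It is piecewise linear with one jump per period, of size $J=|gb-h(1-b)|>0$. Hence $\psi(s)/s\to J^2$ as $s\to0$. The function $\psi$ is continuous. It is positive on $(0,1/2]$, because $\varphi$ approaches 0 only near the integers. So $\psi(s)/s$ has a positive infimum on $(0,1/2]$.

For slack limits, $\varphi$ is continuous and

$$\varphi'=\pm\frac{\mathbf 1_E-\theta}{\theta(1-\theta)},$$

where $E$ is an arc of length $\theta\le1/2$. This gives the two bounds on $\varphi'$.

For $\theta\le s\le1/2$, let $\ell(x)$ be the length of $E\cap[x-s,x]$ on the circle. The graph of $\ell$ is a trapezoid of height $\theta$, with $\int \ell=\theta s$ and $\int \ell^2=\theta^2(s-\theta/3)$. Therefore

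$$\psi(s)=\frac{\int(\ell-\theta s)^2}{\theta^2(1-\theta)^2}=\frac{s-\theta/3-s^2}{(1-\theta)^2}\ge\frac s6.\qquad\square$$

## APPENDIX II
## PROOF OF PROPERTY 3

*Upper bound.* Draw a Poisson number of signed points with mean $q^2$, and divide the square into $q^2$ equal cells. The sums $Y_{ij}$ of the signs in the cells are independent and symmetric. Let $f(y)=\max_\lambda\sum_i\sum_{j\le\lambda_i}y_{ij}$. By (6), $\mathbb Ef(Y)\le cq\lg^{3/4}q$.

We compare tails as in [10, Lemma 4.6]. Since $\mathbb P(|Y_{ij}|=k)\ge e^{-1}2^{-k}/k!$, there is an absolute constant $A\ge1$ such that $\mathbb P(|\xi_{ij}|>s)\le A\,\mathbb P(|Y_{ij}|>s)$ for all $s>0$. If $\zeta_{ij}$ are independent Bernoulli variables with mean $1/A$, then $|\zeta_{ij}\xi_{ij}|$ is stochastically smaller than $|Y_{ij}|$.

The average of $f$ over independent random signs is even and convex in each coordinate. It is therefore nondecreasing in the absolute value of each coordinate. Together with Jensen's inequality, this gives $\Gamma_q/A\le\mathbb Ef(\zeta\xi)\le\mathbb Ef(Y)$.

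*Lower bound.* We follow the multiscale idea of Shor [15]. Since $\Gamma_q\ge\mathbb E\xi_{q1}^+>0$, we may assume that $q$ is large. Let

$$r=\lfloor\tfrac12\log_8q\rfloor,\qquad\eta=\frac1{4\sqrt r},\qquad s_k=8^{-k}q.$$

We construct functions $f_0,\ldots,f_r$ on $[0,q]$, starting from $f_0(x)=x$. At level $k<r$, divide $[0,q]$ into $8^k$ intervals of length $s_k\ge\sqrt q$. The function $f_k$ will be affine on each of them.

Call such an interval $E$ *active* if the slope of $f_k$ on it lies in $[1/2,3/2]$. Its *core* is the set of integer points $(i,j)$ with $i$ in the middle half of $E$ and $|j-f_k(i)|\le\eta s_k/8$. On each active interval, set

$$f_{k+1}(x)=f_k(x)\pm\eta\,\operatorname{dist}(x,\partial E),$$

with the sign of the sum of the $\xi_{ij}$ over the core. Elsewhere, set $f_{k+1}=f_k$.

All slopes remain in $[1/4,7/4]$, and $f_k(0)=0$ and $f_k(q)=q$. Hence the cores lie in $\{1,\ldots,q\}^2$, and $\lambda_i=\lfloor f_r(i)\rfloor$ is a staircase.

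A core of level $k$ is at vertical distance at least $\eta s_k/8$ from $f_{k+1}$. All later functions and cores stay within $\eta\sum_{l>k}s_l/2\le\eta s_k/14$ of $f_{k+1}$. It follows that no variable is inspected twice. It also follows that a core lies entirely below $f_r$ if its sum is positive, and entirely above it otherwise.

Given the inspected variables, the others remain independent and standard normal. The expected sum under $\lambda$ is therefore the expected total of the positive parts of the core sums. For large $q$, a core of level $k$ has at least $\eta s_k^2/32$ points, so it contributes at least $c'\sqrt\eta\,s_k$ on average.

The successive slopes at a fixed point form a martingale that starts at 1 and has variance at most $r\eta^2=1/16$. By Chebyshev's inequality, each interval is active with probability at least $3/4$. Each level thus contributes at least $c'\sqrt\eta\,q$, and $\Gamma_q\ge c'q\,r^{3/4}$. $\square$

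## APPENDIX III
## PROOF OF PROPERTY 5

We first prove that

$$F(n,u)\le c\sqrt{nu}\,\lg^{3/4}(nu).\tag{A1}$$

The signed measure $d\varphi$ on the circle has total mass 0 and total variation 2. Let $\{\cdot\}$ denote the fractional part. For $0\le v\le1$,

$$\varphi(U)-\varphi(U-v)=\int\big(\mathbf 1[\{U-y\}<v]-v\big)\,d\varphi(y).$$

If $\varphi$ is left-continuous, the other endpoint of the arc is included instead, which changes nothing below. Fubini's theorem and symmetrization with independent random signs $e_t$ give

$$F(n,u)\le4\,\mathbb E\sup_{v_n\le u}\Big|\sum_te_t\mathbf 1[\{U_t\}<v_t]\Big|\le8\,\mathbb E\sup_{v_n\le u}\sum_te_t\mathbf 1[\{U_t\}<v_t].$$

Only the points $(t,\{U_t\})$ of height at most $u$ matter. Their number has mean $nu$, and their heights are in uniformly random order. Those below a path form a set closed under moving down and to the right. The largest signed sum over such sets depends only on the order and the signs. Hence (6) gives (A1).

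Now suppose that the limits are slack, and let $k=\lceil u/\theta\rceil$. It remains to show that $F(n,u)\le c\sqrt{nu}\,\lg^{3/4}k$. If $nu<k^{12}$, this follows from (A1). Assume that $nu\ge k^{12}$, and put $q=k^3$. By at most doubling $n$, we may assume that $q$ divides $n$. We round an arbitrary path with $v_n\le u$ to a grid path in two steps.

*Rounding in time.* Divide the indices into $k^2$ equal blocks, and replace each $v_t$ by the first value in its block. For a fixed $y$, this removes from the sum in (5) a final segment of at most one block.

Let $Y_j(y)$ be the largest absolute sum of $\varphi'(U_t-y)$ over a final segment of block $j$. Doob's inequality for fourth moments and Property 2 give

$$\mathbb EY_j(y)^4\le c\Big(\frac{n^2}{k^4\theta^2}+\frac{n}{k^2\theta^3}\Big).$$

For every path, the gain changes by at most $\int_0^u\max_jY_j(y)\,dy$. Since $\max_jY_j^4\le\sum_jY_j^4$, this integral has expectation at most

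$$cu\Big(\frac{n^2}{k^2\theta^2}+\frac n{\theta^3}\Big)^{1/4}\le c\big((nu)^2+nu\,k^3\big)^{1/4}\le c\sqrt{nu}.$$

*Rounding in height.* Round the value on each block down to a multiple of $u/q$. Let $Q_j(y)$ be the sum of $\varphi'(U_t-y)$ over block $j$. By the Cauchy–Schwarz inequality, the gain of that block changes by at most

$$\Big(\frac uq\int_0^uQ_j(y)^2\,dy\Big)^{1/2}.$$

Since $\mathbb EQ_j(y)^2\le2n/(k^2\theta)$, the sum of these bounds has expectation at most

$$k^2\Big(\frac{2nu^2}{qk^2\theta}\Big)^{1/2}\le\sqrt{2nu}.$$

The rounded path is a grid path of order $q$. Thus $F(n,u)\le F_q(n,u)+c\sqrt{nu}$. Finally, $nu\ge q^4$ implies $(nu)^{1/3}q^{2/3}\le\sqrt{nu}$, and Property 4 gives the required bound. $\square$
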